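# WHEN IS ADAPTIVE MATCHING SAFE?

Claude

*Autonomous unpublished manuscript*

SUMMARY

In an adaptively matched trial, units are sampled independently, paired according to their covariates, and randomized within pairs. Matching improves on complete randomization, and the paired variance estimator is conservative for the population average treatment effect, when certain within-pair covariances are nonnegative. We ask which matching algorithms guarantee this for every data distribution, and call them safe. We prove that minimum-distance matching in a geodesic space is safe if and only if the space is a tree. In growing dimension, optimal Mahalanobis matching can asymptotically double the variance and drive coverage to zero, even when the outcome depends only on one of the matched covariates. In contrast, sorting on a score, k-d tree blocking and optimal matching on trees dominate complete randomization in moment generating function at every sample size. For sorted pairs we obtain a variance estimator that is conservative in finite samples and asymptotically exact, a finite sample confidence interval, and Wald intervals that are uniformly valid without smoothness conditions or close matches. Finally, every metric space admits a safe algorithm whose expected distance is within a universal factor of the optimum. No such factor is smaller than two.

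*Keywords and phrases:* Adaptive matching, average treatment effect, conservative variance estimation, finite sample inference, Hoeffding comparison, optimal matching, real tree.

## 1 Introduction

A pair matched trial usually recruits its units first and forms the pairs afterwards. Each pair then depends on the covariates of the whole sample, so the pairs are not independent. Van der Laan, Balzer and Petersen (2012), hereafter LBP, call this adaptive matching and develop estimation theory for it.

Two of their conclusions rest on sign conditions. Matching is at least as efficient as independent assignment if a regression residual has nonnegative within-pair covariance (their Theorems 3 and 4). The variance estimator that treats pairs as independent is conservative if the conditional treatment effect has nonnegative within-pair covariance (their Section 6.4). LBP expect both conditions to hold in practice. They leave the corresponding question for larger groups open (their Section 4.2).

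These conditions involve outcome regressions, which the investigator does not know, and a matching algorithm, which the investigator chooses. We ask whether the choice of algorithm alone can guarantee them.

The literature gives partial answers. Imai (2008) identifies the role of the within-pair covariance when pairs are sampled. For pairs formed after sampling, Sävje (2015) shows that matching on one binary covariate does no harm. Pashley and Miratrix (2022) show that blocking on covariates independent of the outcomes does no harm, and they simulate a harmful blocking rule with a parity outcome. Kallus (2018) shows that complete randomization is minimax when the outcome function may be chosen after the covariates are seen. Here the distribution is fixed before the sample is drawn.

Bai, Romano and Shaikh (2022) and Bai (2022) obtain asymptotically exact population inference when matches become close. Cytrynbaum (2026) shows that the associated efficiency cannot hold uniformly unless the dimension is $o(\log n)$. Finite sample results for arbitrary pairs, such as those of de Chaisemartin and Ramirez-Cuellar (2024), Bai et al. (2026) and Freidling (2026), concern the sample average effect. The nonasymptotic population intervals of Sandoval et al. (2026) concern Bernoulli and complete randomization.

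### 1.1 Organization of article

Section 2 defines safe rules and a structural property that implies safety. Section 3 determines when optimal matching is safe. Section 4 gives the comparison with complete randomization, and Section 5 applies it to inference. Section 6 bounds the cost of safety in terms of distance. Proofs are in the Appendix.

### 1.2 Novel contributions of this article

To our knowledge, the following results are new:

- the characterization by trees and the failure of optimal Mahalanobis matching (Theorems 1 and 2);
- the comparison inequality for arbitrary group size (Theorem 3);
- the finite sample and uniform guarantees for the population effect (Theorems 4 and 5(a));
- the bounds on the cost of safety (Theorem 6).

The validity guarantees impose no condition on the covariate distribution, the dimension, the outcome regressions or the quality of the matches.

Several ingredients are borrowed. Lemma 1 is a form of the Markov property of order statistics, which also underlies the blocks of Tukey (1947). Theorem 3 is modelled on Hoeffding's (1963) comparison of sampling with and without replacement. The pairs-of-pairs estimator comes from Abadie and Imbens (2008) and Bai, Romano and Shaikh (2022). Inverting a product statistic follows Waudby-Smith and Ramdas (2024). Ordering points along a tour of a random sample follows Shmoys and Talwar (2008) and Garg et al. (2008). The lower bound in Theorem 6 uses positivity of characters, as in Delsarte (1973).

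## 2 Definition of the Statistical Problem

### 2.1 Observed data and target parameter

Let $X_i=(W_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, be i.i.d. with distribution $P$. The outcomes lie in $[0,1]$. The covariate has distribution $Q$ on a complete separable metric space $(\mathcal W,d)$. We write $Pf=\int f\,dP$.

A *grouping rule* partitions $\{1,\dots,n\}$ into groups of size $k$, using $W_1,\dots,W_n$ and independent random numbers. By relabelling the units at random, we may assume that it treats labels symmetrically. A *pairing rule* has $k=2$, and for such rules $n=2J\ge4$.

In each pair an independent fair coin selects the treated unit, and we observe $(W_i,A_i,Y_i(A_i))$. Put

$$\tau=Y(1)-Y(0),\qquad \mu=\tfrac12\{Y(1)+Y(0)\},\qquad \psi_0=P\tau .$$

Let $D_j$ be the treated outcome minus the control outcome in pair $j$, and define

$$\psi_n=\frac1J\sum_jD_j,\qquad \sigma^2=n\operatorname{Var}(\psi_n),\qquad \hat\sigma^2_{\rm naive}=\frac2{J-1}\sum_j(D_j-\psi_n)^2 .$$

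Under complete randomization the scaled variance is $\sigma^2_{\rm CR}=\operatorname{Var}\tau+4\operatorname{Var}\mu$.

### 2.2 Safe rules

Choose a unit $I$ uniformly and let $I'$ be its partner. Both $X_I$ and $X_{I'}$ have distribution $P$. Define

$$c(f)=\operatorname{Cov}\{f(X_I),f(X_{I'})\}.$$

A pairing rule is **safe** if $c(f)\ge0$ for every $Q$ and every bounded function $f$ of $W$. Since the pairing ignores outcomes, $c(f)=c(E[f\mid W])$, so the inequality extends to functions of $X$. Safety implies both sign conditions of LBP.

**Proposition 1.** *For every pairing rule,*

$$\sigma^2=\sigma^2_{\rm CR}-4c(\mu),\qquad E\hat\sigma^2_{\rm naive}=\sigma^2+\frac J{J-1}\,c(\tau).$$

*Hence the following are equivalent: the rule is safe; $\sigma^2\le\sigma^2_{\rm CR}$ for all $P$; $E\hat\sigma^2_{\rm naive}\ge\sigma^2$ for all $P$.*

These identities are finite sample versions of those in LBP.

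### 2.3 Locally i.i.d. rules

A grouping rule is **locally i.i.d.** if the following holds for every $Q$, every partition $\Pi$ and every group $B\in\Pi$:

> Given that the rule outputs $\Pi$, and given $(W_i:i\notin B)$, the distribution of $(W_i:i\in B)$ is a mixture of product distributions $R^k$.

The same statement then holds with $X$ in place of $W$, because the outcomes are drawn independently given the covariates and the partition. A locally i.i.d. pairing rule is safe, since $E_{R^2}f(X_1)f(X_2)=(Rf)^2\ge0$.

A basic example is *recursive sorting*. Fix a binary tree with $n/k$ leaves and a real score function at each internal node. Each node sends its lowest scoring units to the left and the rest to the right, in the numbers needed to put $k$ units in every leaf. Ties are broken by i.i.d. uniform variables.

Coordinate scores give k-d tree blocking. Using one score $s$ at all nodes gives the *sorted design*, whose groups are consecutive in the order of $s(W_i)$.

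**Lemma 1.** *Recursive sorting is locally i.i.d.*

## 3 Optimal matching is safe only on trees

Optimal matching minimizes the total within-pair distance (Greevy et al., 2004). A *real tree* is a metric space in which any two points $x,y$ are joined by a unique arc $[x,y]$, and that arc is isometric to an interval. Equivalently, it is a geodesic space with no simple closed curve. Examples are the real line and the weighted tree of a hierarchical classification.

**Theorem 1.**

*(a) If $\mathcal W$ is a real tree, a uniformly chosen optimal matching is locally i.i.d., and therefore safe.*

*(b) If $\mathcal W$ contains a simple closed curve, there is a $\gamma>0$, depending only on $(\mathcal W,d)$, with the following property. For every even $n\ge4$ and every way of breaking ties among optimal matchings, some finitely supported $Q$ and some $f$ satisfy*

$$c(f)\le-\gamma\operatorname{Var}f<0 .$$

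*Thus, in a geodesic space, optimal matching with uniform tie breaking is safe if and only if the space is a real tree.*

For any norm on $\mathbb R^p$, optimal matching is therefore safe exactly when $p=1$. The proof also covers two other common algorithms. Minimizing total squared Euclidean distance is unsafe for $p\ge2$. Greedily matching the closest remaining pair is unsafe even for $p=1$.

The constant $\gamma$ produced by the proof is small. In higher dimension the correlation can approach $-1$, with $f$ one of the covariates being matched.

Let $V_0,\dots,V_q$ be independent fair bits, let $\oplus$ denote addition modulo two, and put

$$S=V_1\oplus\dots\oplus V_q,\qquad W=(S,\;V_1,\dots,V_q,\;V_1\oplus V_0,\dots,V_q\oplus V_0).$$

For $q\ge2$ these $2q+1$ covariates are pairwise independent fair bits. Their Mahalanobis distance is thus twice their Euclidean distance. Set

$$N=2^{q+1},\qquad n=4\lceil N/(4\sqrt q)\rceil, \tag{3.1}$$

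so that there are about $2\log_2n$ covariates.

**Theorem 2.** *As $q\to\infty$, the fraction of pairs in an optimal Mahalanobis matching that agree on $S$ tends to zero in probability. Consequently:*

*(a) If $Y(1)=Y(0)=S$, then $\sigma^2/\sigma^2_{\rm CR}\to2$.*

*(b) If $Y(1)=S$ and $Y(0)=1-S$, the coverage of $\psi_n\pm z\hat\sigma_{\rm naive}/\sqrt n$ tends to zero for every fixed $z$. The same holds with the pairs-of-pairs estimator (5.1), however the pairs are grouped.*

By Proposition 1, no pairing rule can inflate the variance by more than the factor two in (a). If $S$ records sex, the algorithm is asked to match on sex and returns almost exclusively mixed-sex pairs.

## 4 Comparison with complete randomization

For a locally i.i.d. rule, an inequality for one group of independent units extends to the whole dependent design. Write $X_B=(X_i:i\in B)$. Sums and products over $B$ range over the groups.

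**Theorem 3.** *Consider a locally i.i.d. rule with any group size $k$.*

*(a) Let $\Phi,\Phi'$ be bounded, nonnegative and symmetric, with $R^k\Phi\le R^k\Phi'$ for every distribution $R$ of $X$. Then*

$$E\prod_B\Phi(X_B)\le E\prod_B\Phi'(X_B).$$

*In particular, if $h\ge0$ is bounded and $R^k\Phi\le(Rh)^k$ for every $R$, then $E\prod_B\Phi(X_B)\le(Ph)^n$.*

*(b) Let $T$ be symmetric, with $|T|\le M$ and $R^kT\ge0$ for every $R$. Let $\bar T$ be the average of $T(X_B)$ over the groups. Then $E\bar T\ge0$, and for $t>0$,*

$$\Pr(\bar T\le-t)\le\exp\{-nt^2/(2kM^2)\}.$$

*(c) Suppose that $k\pi_a$ units of each group are assigned to arm $a$, uniformly and independently across groups. Then for all bounded $h_a\ge0$,*

$$E\prod_{i=1}^nh_{A_i}(X_i)\le\prod_a(Ph_a)^{n\pi_a}. \tag{4.1}$$

Complete randomization gives equality in (4.1). Take $h_a=e^{tf(a,\cdot)}$ with $f$ bounded. Then at every real $t$, the moment generating function of $\sum_if(A_i,X_i)$ is at most its value under complete randomization. All Chernoff bounds for that design therefore remain valid.

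The two means agree, so expanding at $t=0$ gives

$$\operatorname{Var}\Big\{n^{-1/2}\sum_if(A_i,X_i)\Big\}\le\sum_a\pi_a\operatorname{Var}f(a,X)\le\operatorname{Var}f(A,X),$$

where $A\sim\pi$ is independent of $X$.

Now let $f$ be the influence curve $D^*(\bar Q^*,g_0,\psi_0)$ of LBP, with $g_0=\pi$ and a possibly misspecified regression $\bar Q^*$. The right side is the limit of their i.i.d. variance estimator (4.2). For locally i.i.d. rules, their question about other group sizes thus has a positive answer, with no sign condition.

## 5 Statistical inference

Let $n=4L$. A *nested design* first forms groups of four by a locally i.i.d. rule. It then splits each group by a fixed safe rule for four units, using fresh random numbers. Sorted pairs form a nested design.

Number the pairs so that pairs $2l-1$ and $2l$ make up group $l$, and define

$$\hat\sigma^2_{\rm pp}=\frac4{n-1}\Big\{\sum_{j=1}^J(D_j-\psi_n)^2-\sum_{l=1}^L(D_{2l-1}-\psi_n)(D_{2l}-\psi_n)\Big\}. \tag{5.1}$$

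In our scaling, this is $n/(n-1)$ times the estimator of Bai, Romano and Shaikh (2022). For $|\lambda|\le1/8$ and $|\psi|\le1$, also define

$$M_\lambda(\psi)=\prod_{l=1}^L\Big\{1+2\lambda(D_{2l-1}+D_{2l}-2\psi)+(6-8|\lambda|)\lambda^2(D_{2l-1}-\psi)(D_{2l}-\psi)\Big\}.$$

### 5.1 Finite sample guarantees

**Theorem 4.** *Every nested design is safe. Moreover, for every $P$ and every $n=4L$:*

*(a) $E\hat\sigma^2_{\rm pp}\ge\sigma^2$.*

*(b) $M_\lambda(\psi_0)\ge0$ and $EM_\lambda(\psi_0)\le1$. Hence, for fixed $0<\lambda\le1/8$, the set*

$$\{\psi\in[-1,1]:M_\lambda(\psi)<2/\alpha,\ M_{-\lambda}(\psi)<2/\alpha\} \tag{5.2}$$

*is an interval that covers $\psi_0$ with probability at least $1-\alpha$.*

To find the length of (5.2), take $\lambda=t/\sqrt n$ with $t$ fixed. Expanding the logarithm gives

$$\log M_{\pm\lambda}(\psi_n\mp u/\sqrt n)=tu-\tfrac12t^2\hat\sigma^2_{\rm pp}+O(n^{-1/2}),$$

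uniformly in the data and in bounded $u$. Away from the boundary of $[-1,1]$, the half-length is therefore

$$n^{-1/2}\{\log(2/\alpha)/t+t\hat\sigma^2_{\rm pp}/2\}+O(n^{-1}).$$

The interval thus benefits from the variance reduction due to matching. A planning value for $\sigma$ suggests $t=\sqrt{2\log(2/\alpha)}/\sigma$. A poor planning value affects length but not validity.

### 5.2 Uniform validity of Wald intervals

**Theorem 5.** *Consider sorted pairs, with $n=4L\to\infty$.*

*(a) Let $\hat\sigma$ be $\hat\sigma_{\rm naive}$ or $\hat\sigma_{\rm pp}$. For every $\eta>0$,*

$$\liminf_{n\to\infty}\ \inf\ \Pr\big(|\psi_n-\psi_0|\le z_{1-\alpha/2}\,\hat\sigma/\sqrt n\big)\ge1-\alpha,$$

*where the infimum is over all covariate spaces, scores and distributions with $\sigma^2\ge\eta$.*

*(b) If $P$ and the score are fixed, then $\hat\sigma^2_{\rm pp}-\sigma^2\to0$ in probability. If the score is also a Borel injection, then*

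$$\sigma^2\to\operatorname{Var}E(\tau\mid W)+2E\operatorname{Var}\{Y(1)\mid W\}+2E\operatorname{Var}\{Y(0)\mid W\}.$$

The limit in (b) is the efficiency bound of Hahn (1998). Part (b) is close to the pointwise results cited in Section 1. We include it to show that the guarantees are compatible with efficiency. Part (a) is false for optimal matching, by Theorem 2.

## 6 The cost of safety

A poorly chosen score can pair distant units. We now construct a score that competes with optimal matching for every distribution.

Given a pilot set of covariates, list its points in a depth-first order of its minimum spanning tree. The *tour score* of $w$ is the position in this list of the pilot point nearest to $w$. The *cost* of a pairing rule is its expected total within-pair distance. Let ${\rm OPT}_n$ be the cost of optimal matching.

**Theorem 6.**

*(a) For every $(\mathcal W,d)$ and $Q$, sorting on the tour score of $n$ independent pilot draws from $Q$ has cost at most $11\,{\rm OPT}_n$.*

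*(b) If $4\mid n$, no pilot is needed. Split the sample into halves by label, and pair each half by sorting on the tour score of the other. This rule is safe and has cost at most $35\,{\rm OPT}_n$.*

*(c) Let $Q$ be uniform on $\{0,1\}^{q+1}$ with Hamming distance, and let $n$ satisfy (3.1). Every safe rule has cost at least $(2-o(1))\,{\rm OPT}_n$.*

Given the pilot, the rule in (a) is a sorted design, so Theorems 3, 4 and 5(a) apply. For the rule in (b) we claim only safety and its consequences in Proposition 1.

## 7 Summary

The sign conditions behind the usual analysis of adaptive matching can be guaranteed by design. In a geodesic space, minimizing distance guarantees them only if the space is a tree. Sorting guarantees them in every covariate space, and also supports finite sample and uniformly valid inference for the population effect. A suitable score loses at most a constant factor in expected distance.

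Two questions remain open. We have not found the best constant in Theorem 6. We also do not know whether a locally i.i.d. rule can achieve a universal constant without a pilot sample.

## A Appendix: Proofs of Proposition 1 and Lemma 1

**Proposition 1.** Put $\tilde\tau=\tau-\psi_0$, $\tilde D_j=D_j-\psi_0$ and $\Delta_j=\mu_{1j}-\mu_{2j}$, where $1j$ and $2j$ are the members of pair $j$. With independent fair signs $\epsilon_j$,

$$\tilde D_j=\frac{\tilde\tau_{1j}+\tilde\tau_{2j}}2+\epsilon_j\Delta_j,\qquad \psi_n-\psi_0=\frac1n\sum_i\tilde\tau_i+\frac2n\sum_j\epsilon_j\Delta_j. \tag{A.1}$$

Taking second moments gives $\sigma^2=\operatorname{Var}\tau+4\operatorname{Var}\mu-4c(\mu)$ and

$$E\,\frac2J\sum_j\tilde D_j^2=\sigma^2+c(\tau). \tag{A.2}$$

Centering at $\psi_n$ instead of $\psi_0$ subtracts $2\sigma^2/n=\sigma^2/J$ from (A.2), which gives the second identity. After an affine rescaling, any bounded $f(W)$ can serve as $\mu$ or as $\tau$. This proves the equivalences. □

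**Lemma 1.** Include the tie breakers in the covariates, and fix an assignment of the groups of $\Pi$ to the leaves. This assignment occurs exactly when, at each node, every unit sent left precedes every unit sent right.

These inequalities never compare two members of $B$, and they constrain all members of $B$ in the same way. Given the other units, the event therefore has the form $\{W_i\in C\text{ for all }i\in B\}$. On it, the members of $B$ are i.i.d. from $Q(\cdot\mid C)$. Averaging over assignments and tie breakers gives a mixture of product distributions. □

## B Appendix: Proof of Theorem 1

### B.1 Trees

**Counting optimal matchings.** The points $w_1,\dots,w_n$ span a finite tree. Take as vertices these points and the branch points of that tree. Call an edge odd if an odd number of units lies on each side of it.

The paths of any matching cross each odd edge an odd number of times, and each other edge an even number of times. At each vertex, the units located there and the incident odd edges are even in total number. Pairing these objects arbitrarily at every vertex produces a matching with edge-disjoint paths. Every matching with edge-disjoint paths arises from exactly one such choice.

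These are therefore the optimal matchings. Their number is $\prod_v(2m_v-1)!!$, where $m_v$ counts the paths containing $v$, including one-point paths, and $(-1)!!=1$. Points that are not vertices contribute a factor one, so the product may range over all of $\mathcal W$.

Fix $\Pi$, a pair $B\in\Pi$, and the covariates outside $B$. We may assume that the other paths are edge-disjoint, since otherwise $\Pi$ has probability zero. Let $\Gamma$ be their union, and let $r_v$ count those containing $v$. As a function of the covariates $x,y$ of $B$, the probability of selecting $\Pi$ is proportional to

$$\kappa(x,y)=\prod_{v\in[x,y]\cap\Gamma}\frac1{2r_v+1}.$$

Here the product is zero if $[x,y]\cap\Gamma$ contains a nondegenerate segment. Otherwise that intersection is finite.

**A mixture representation.** Let $F$ consist of the atoms of $Q$, the covariates outside $B$, and the branch points of $\mathcal W$. This set is countable, because every branch point is the median of three points of a countable dense set.

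Form a random set $Z\subset\Gamma$ as follows. Include all of $\Gamma\setminus F$, and include each $v\in\Gamma\cap F$ independently with probability $2r_v/(2r_v+1)$. We claim that

$$\kappa(x,y)=\Pr([x,y]\cap Z=\emptyset)\quad\text{for }Q^2\text{-almost every }(x,y). \tag{B.1}$$

If $[x,y]\cap\Gamma$ contains a nondegenerate segment, both sides vanish. A point of $\Gamma\setminus F$ is interior to one of the other paths and is not a branch point. Any nondegenerate arc containing it therefore shares a segment with $\Gamma$.

Consequently, when $x\ne y$, a finite intersection $[x,y]\cap\Gamma$ lies in $F$, and (B.1) follows by independence. On the diagonal, equality can fail only at $x=y\in\Gamma\setminus F$. This is a $Q^2$-null set, which proves the claim.

Given $Z$, the condition $[x,y]\cap Z=\emptyset$ defines an equivalence relation on $\mathcal W\setminus Z$, because $[x,z]\subset[x,y]\cup[y,z]$. It is measurable, by the description just given and the countability of $F$. Thus

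$$\kappa(x,y)\,Q(dx)Q(dy)=E_Z\sum_CQ|_C(dx)\,Q|_C(dy),$$

where $C$ ranges over the classes of positive mass. Normalizing proves (a).

### B.2 Spaces containing a loop

**A chain of points.** Choose distinct points $u,v,z$ on the curve with $d(u,v)<d(u,z)$. The closed set

$$G=\{w:d(u,w)+d(w,v)=d(u,v)\}$$

contains $u$ and $v$ but not $z$. Some open arc of the curve therefore avoids $G$ and has distinct endpoints $e,e'\in G$. Define

$$\delta(x,y)=\min\{d(x,u)+d(y,v),\ d(x,v)+d(y,u)\}-d(x,y)-d(u,v).$$

On the open arc, $\delta(x,x)>0$. At $(e,e')$ the two expressions in the minimum sum to $2d(u,v)$, so $\delta(e,e')<0$.

By continuity, the open arc contains a compact subarc whose endpoints have negative $\delta$. Subdividing it finely gives distinct points $x_0,\dots,x_r$ such that $\delta(x_0,x_r)<0$ and, for $1\le l\le r$,

$$\delta(x_{l-1},x_l)>0,\qquad d(x_{l-1},x_l)<d(x_l,\{u,v\}).$$

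Let $K_0(x,y)$ be the probability that two units at $x$ and $y$ are paired when the other $n-2$ units are drawn from $Q_0=\operatorname{Unif}\{u,v\}$. The counts at $u$ and $v$ are both even or both odd, each with probability $1/2$.

In the even case, the best matching that pairs $x$ with $y$ costs $d(x,y)$. Any other matching costs at least $d(x,\{u,v\})+d(y,\{u,v\})$.

In the odd case, the best matching that pairs them costs $d(x,y)+d(u,v)$. The best one that sends them to different atoms costs $\delta(x,y)$ more. Sending them to the same atom costs at least $d(x,\{u,v\})+d(y,\{u,v\})+d(u,v)$. Hence, however ties are broken,

$$K_0(x_l,x_l)=K_0(x_{l-1},x_l)=1,\qquad K_0(x_0,x_r)\le\tfrac12. \tag{B.2}$$

**From the chain to a negative covariance.** Put $\theta=1/(2r^2)$, and regard $K_0$ as a symmetric matrix indexed by the chain. Suppose that $K_0+\theta I$ were the Gram matrix of vectors $\xi_l$. Then (B.2) would give $\|\xi_l-\xi_{l-1}\|^2=2\theta$, and so

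$$1+2\theta\le\|\xi_r-\xi_0\|^2\le2\theta r^2=1.$$

This is impossible. Some unit vector $f$ therefore has $f^\top K_0f<-\theta$. Extend $f$ by zero off the chain.

Let $Q$ put mass $\varepsilon=\theta/\{2n(r+1)^2\}$ on each $x_l$, and distribute the rest according to $Q_0$. Let $K$ be the corresponding matrix of pairing probabilities. By coupling, the entries of $K-K_0$ are at most $n(r+1)\varepsilon$ in absolute value. Its operator norm is thus at most $\theta/2$.

Since $0<\operatorname{Var}f\le\varepsilon$ and $n-1\ge3n/4$,

$$c(f)\le Ef(W_I)f(W_{I'})=(n-1)\varepsilon^2f^\top Kf\le-\frac{3\theta^2}{16(r+1)^2}\operatorname{Var}f.$$

This proves (b). □

**The other two algorithms.** The last step used only (B.2). For squared Euclidean distance, let $Q_0$ be a point mass at the origin, and take unit vectors at angles $0$, $\pi/3$ and $2\pi/3$. For greedy matching on the line, take $Q_0=\operatorname{Unif}\{0,10\}$ and the chain $2,3,5$. In both cases (B.2) holds by inspection.

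## C Appendix: Proof of Theorem 2

**Lemma 2.** *Draw $n$ independent uniform points from $\{0,1\}^{q+1}$, with coordinates $0,\dots,q$ and $n$ as in (3.1). Call a pair good if its members differ in exactly one coordinate and that coordinate is not $0$. There is a perfect matching in which the other pairs have expected total Hamming length $o(n)$, and at most one pair differs in coordinate $0$.*

*Proof.* First take a Poisson number $n'$ of points, with mean $n$, so that the sites are independently occupied. Keep one point at each occupied site. The expected number set aside is at most $n^2/(2N)=O(N/q)$.

For $h=1,\dots,q$ in turn, match any two unmatched kept points that differ only in coordinate $h$. Let $p_h$ be the probability that a given site has an unmatched kept point after step $h$. Before that step, the states of two sites differing only in coordinate $h$ depend on disjoint subcubes. They are independent, so $p_h=p_{h-1}(1-p_{h-1})$. It follows that $1/p_h\ge1/p_{h-1}+1$, and hence $p_q\le1/q$.

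Passing from $n'$ to $n$ points adds at most $|n'-n|$ unmatched points. The number $\ell$ of all unmatched points thus has $E\ell=O(N/q)$.

Sort these points lexicographically and pair them consecutively. At most one pair differs in coordinate $0$. A pair has length greater than $h$ only if it differs in the first $q+1-h$ coordinates, and at most $\min(\ell,N2^{-h})$ pairs do so. Summing over $h\ge0$ bounds the total length by $\ell\lceil\log_2q\rceil+2N/q$. Its expectation is $O(N\log q/q)=o(n)$. □

Now take $q\ge4$. Suppose two units have the same $V_0$ and differ in $h$ of $V_1,\dots,V_q$. Their Euclidean distance is

$$\sqrt{2h+1\{h\text{ odd}\}}\le\sqrt3\,h .$$

If their values of $V_0$ differ, the distance lies between $\sqrt q$ and $\sqrt{q+1}$. Every distance is therefore $0$, $\sqrt3$, or at least $2$. At distance $\sqrt3$ the values of $S$ differ.

By Lemma 2, the optimal total distance is at most $\sqrt3J+o_P(n)$. Let $J_0$ count the pairs of an optimal matching at distance zero, and $J_2$ those at distance at least two. Then $EJ_0\le\binom n2/N=o(n)$, and the total distance is at least

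$$\sqrt3(J-J_0)+(2-\sqrt3)J_2.$$

Hence $J_2=o_P(n)$, which proves the first assertion. The argument also applies with the sample covariance matrix, since this changes all distances by a uniform factor $1+o_P(1)$.

In (a), $\sigma^2_{\rm CR}=1$ and $\sigma^2=2\Pr(S_I\ne S_{I'})\to2$.

In (b), $\psi_0=0$ and $D_j=S_{1j}+S_{2j}-1$. Thus $\sqrt n\,\psi_n=n^{-1/2}\sum_i(2S_i-1)$ converges in distribution to $N(0,1)$. Both variance estimators are bounded by a constant times $J^{-1}\sum_jD_j^2$, which tends to zero in probability. □

## D Appendix: Proof of Theorem 3

(a) Condition on the partition $\Pi$, and replace $\Phi$ by $\Phi'$ one group at a time. When replacing the factor for $B$, condition also on $(X_i:i\notin B)$. The other factors are then nonnegative constants, and $X_B$ has a mixture of distributions $R^k$. The replacement therefore cannot decrease the expectation.

If $\Phi'(x_1,\dots,x_k)=\prod_ih(x_i)$, the final product is $\prod_{i=1}^nh(X_i)$. This does not involve the partition, so its unconditional expectation is $(Ph)^n$.

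(b) The same conditioning gives $E\bar T\ge0$. For $s>0$, Hoeffding's lemma gives $R^ke^{-sT}\le e^{s^2M^2/2}$. Apply (a) with this constant as $\Phi'$, and use Markov's inequality with $s=t/M^2$.

(c) Omit arms with $\pi_a=0$. If some $Ph_a=0$, both sides vanish. Otherwise rescale so that every $Ph_a=1$. Let $\Phi(X_B)$ be the average of $\prod_{i\in B}h_{A_i}(X_i)$ over assignments within $B$. The arithmetic-geometric mean inequality gives

$$R^k\Phi=\prod_a(Rh_a)^{k\pi_a}\le\Big(\sum_a\pi_aRh_a\Big)^k .$$

Apply (a) with $h=\sum_a\pi_ah_a$, for which $Ph=1$. □

## E Appendix: Proof of Theorem 4

For a group split into $\{1,2\}$ and $\{3,4\}$, write $f_i=f(X_i)$ and define the within-pair and between-pair products

$$w(f)=\tfrac12(f_1f_2+f_3f_4),\qquad b(f)=\tfrac14(f_1+f_2)(f_3+f_4).$$

The sum $w+2b=\frac12\sum_{i<i'}f_if_{i'}$ does not depend on the split. For four independent draws from $R$, its mean is $3(Rf)^2$. Safety of the splitting rule gives $E_Rw\ge(Rf)^2$. Therefore

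$$E_R\,b(f)\le(Rf)^2\le E_R\,w(f). \tag{E.1}$$

For centered $f$, apply Theorem 3(b) to $w(f)$ averaged over the split. This shows that the nested design is safe.

(a) Let $\bar w$ and $\bar b$ be the averages of $w(\tilde\tau)$ and $b(\tilde\tau)$ over the groups. Expanding (5.1) gives

$$\frac{n-1}n\hat\sigma^2_{\rm pp}=\frac2J\sum_j\tilde D_j^2-\frac1L\sum_l\tilde D_{2l-1}\tilde D_{2l}-(\psi_n-\psi_0)^2. \tag{E.2}$$

By (A.1) and (A.2), the three terms have expectations $\sigma^2+E\bar w$, $E\bar b$ and $\sigma^2/n$. Hence

$$E\hat\sigma^2_{\rm pp}=\sigma^2+\frac n{n-1}E(\bar w-\bar b). \tag{E.3}$$

The last term is nonnegative by (E.1) and Theorem 3(b).

(b) Put $\beta=6-8|\lambda|\in[5,6]$. Each factor of $M_\lambda(\psi)$ has the form $1+2(y+y')+\beta yy'$ with $|y|,|y'|\le1/4$. On this square it is increasing in each argument, with minimum $\beta/16>0$. Thus $M_\lambda$ is positive and monotone in $\psi$, and (5.2) is an interval.

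At $\psi=\psi_0$, let $\Phi$ be the mean of one factor over the split and the treatment coins. Put $x=\lambda R\tilde\tau$, so that $|x|\le2|\lambda|$. By (A.1) and (E.1),

$$R^4\Phi\le1+4x+\beta x^2\le1+4x+6x^2+4x^3\le(1+x)^4.$$

Theorem 3(a) with $h=1+\lambda\tilde\tau$ gives $EM_\lambda(\psi_0)\le1$. Markov's inequality for $\lambda$ and for $-\lambda$ gives the coverage. □

## F Appendix: Proof of Theorem 5

Let $U_i$ be the randomized probability integral transform of $s(W_i)$. The $(U_i,X_i)$ are i.i.d., each $U_i$ is uniform on $[0,1]$, and the design sorts the $U_i$.

**Lemma 3.** *For sorted pairs and any function $H$ with values in $[0,1]$,*

$$\operatorname{Var}\Big\{\frac1J\sum_jH(X_{1j},X_{2j})\Big\}\le\frac8n .$$

*Proof.* Choose two distinct pairs in random order, with $U$-values $x<y$ and $x'<y'$. Put $\ell=y-x$ and $\ell'=y'-x'$. The two intervals are disjoint, and their complement has three parts, of lengths $a_1,a_2,a_3$. The other $n-4$ points must all lie in these parts, with an even number in each. The joint density is therefore

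$$(n-1)(n-3)\sum_{\pm,\pm}(a_1\pm a_2\pm a_3)^{n-4}.$$

All four terms are nonnegative, because $n$ is even. The term with two plus signs has integral

$$(n-1)(n-3)\int_0^1t^{n-2}(1-t)\,dt=1-\frac3n.$$

Let $\phi(x,y)=(n-2)(1-\ell)^{n-4}$, a probability density on $\{x<y\}$. Since $1-\ell-\ell'\le(1-\ell)(1-\ell')$, the same term is at most $\phi(x,y)\phi(x',y')$. The joint distribution is thus within total variation distance $3/n$ of $\phi\otimes\phi$.

This bound persists when the $X$-values are drawn given the $U$-values. Let $m$ be the mean of $H$ under $\phi$. In the expected square of $J^{-1}\sum_j(H_j-m)$, the diagonal terms contribute at most $2/n$ and the others at most $6/n$. □

(a) Take any sequence of spaces, scores and distributions. Put $V_n=(4/n)\sum_j\Delta_j^2$. Lemma 3 gives $V_n-EV_n=o_P(1)$, and (A.1) gives $\sigma^2=\operatorname{Var}\tau+EV_n$. Averaging over the signs and using boundedness,

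$$Ee^{it\sqrt n(\psi_n-\psi_0)}=E\Big[e^{itn^{-1/2}\sum\tilde\tau_i}\prod_j\cos\frac{2t\Delta_j}{\sqrt n}\Big]=e^{-t^2\sigma^2/2}+o(1),$$

uniformly for bounded $t$. If $\sigma^2\ge\eta$, then $\sqrt n(\psi_n-\psi_0)/\sigma$ converges in distribution to $N(0,1)$.

Next substitute (A.1) into the variance estimators, using (E.2). Terms involving the signs average to $o_P(1)$, and $n^{-1}\sum_i\tilde\tau_i^2=\operatorname{Var}\tau+o_P(1)$. Hence

$$\hat\sigma^2_{\rm naive}=\sigma^2+\bar w+o_P(1),\qquad \hat\sigma^2_{\rm pp}=\sigma^2+\bar w-\bar b+o_P(1).$$

Averaging over the independent splits changes $\bar w$ and $\bar b$ by $o_P(1)$. By (E.1) and Theorem 3(b), both estimators are therefore at least $\sigma^2-o_P(1)$. The sequence was arbitrary, so (a) follows.

(b) For bounded $f$, let $\bar f(U)=E(f\mid U)$. Choose a unit uniformly, together with either its partner or a random member of the other pair in its group. The two $U$-values are uniform, and their expected distance is at most $1/L$.

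Approximating $\bar f$ in $L^2$ by continuous functions shows that, in both cases, the covariance of the two $f$-values tends to $\operatorname{Var}\bar f$. Thus $E(\bar w-\bar b)\to0$, and (E.3) gives $E\hat\sigma^2_{\rm pp}-\sigma^2\to0$. The estimator is bounded and is at least $\sigma^2-o_P(1)$, so $\hat\sigma^2_{\rm pp}-\sigma^2\to0$ in probability.

If $s$ is injective, then $E(\mu\mid U)=E(\mu\mid W)$. Proposition 1 gives $\sigma^2\to\operatorname{Var}\tau+4E\operatorname{Var}(\mu\mid W)$, which equals the stated limit. □

## G Appendix: Proof of Theorem 6

Let $T_m$ be the expected length of the shortest closed tour through $m$ independent draws from $Q$.

**Lemma 4.** *If $n\ge4$ is even and $m\le2n$, then $T_m\le\frac{35}4{\rm OPT}_n$.*

*Proof.* Draw $2n$ points, and mark a uniformly chosen subset of $n$ of them. Join points at distance at most $t$, and let $C(t)$ be the number of components. The minimum spanning tree has length $\int_0^\infty\{C(t)-1\}\,dt$.

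Consider a component of size $b<2n$, containing $\zeta$ marked points. Over the marking, $E(-1)^\zeta$ is the coefficient of $z^b$ in $(1-z^2)^n$, divided by $\binom{2n}b$. This is positive only if $b=2s$ with $s$ even and $2\le s\le n-2$. In that case it equals

$$\prod_{i=1}^s\frac{2i-1}{2n-2i+1}\le\frac3{(2n-1)(2n-3)}\le\frac3{35}.$$

So $\zeta$ is odd with probability at least $16/35$.

In any matching of the marked points, each component with odd $\zeta$ sends out an edge longer than $t$. One edge serves at most two components. Over the marking, the expected number of edges longer than $t$ is therefore at least $\frac8{35}\{C(t)-1\}$.

Integrating over $t$ bounds the expected spanning tree length by $\frac{35}8{\rm OPT}_n$. Traversing the tree twice and skipping points gives a tour of any subset. □

Now sort an even number $m$ of units on the tour score of $m$ independent pilot points. Let $\nu_m$ be the expected sum of nearest neighbour distances in a sample of size $m$. The expected total distance from the units to their nearest pilot points is at most $\nu_m$.

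Route each pair through its nearest pilot points and along the depth-first list. A link in the list is used at most once, and it is used exactly when an odd number of units lies before it. Given the pilot, this has probability $\{1-(1-2p)^m\}/2\le1/2$, where $p$ is the probability that one unit lies before the link.

The list has length at most twice that of the pilot's minimum spanning tree, whose expected length is at most $T_m$. The cost is therefore at most

$$\nu_m+T_m .$$

(a) A unit's nearest neighbour is no farther away than its partner, so $\nu_n\le2\,{\rm OPT}_n$. By Lemma 4, the cost is at most $(2+35/4)\,{\rm OPT}_n$.

(b) Given either half, the other is paired by a sorted design. For centered $f$, each half thus makes a nonnegative contribution to $c(f)$, so the rule is safe. Since $\nu_m\le T_m$, the total cost is at most $4T_{n/2}\le35\,{\rm OPT}_n$.

(c) Lemma 2 gives ${\rm OPT}_n\le J+o(n)$. For a safe rule, let $H=d(W_I,W_{I'})$ and $p_h=\Pr(H=h)$. Then $p_0\le(n-1)/N\to0$.

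For a set $F$ of coordinates, let $\chi_F(w)=(-1)^{\sum_{i\in F}w_i}$. Safety implies $E\chi_F(W_I)\chi_F(W_{I'})\ge0$. Include each coordinate in $F$ independently with probability $(1+\varepsilon)/2$, where $0<\varepsilon<1$. Averaging over $F$ gives

$$0\le E(-\varepsilon)^H\le p_0-\varepsilon p_1+\varepsilon^2 .$$

Thus $p_1\le p_0/\varepsilon+\varepsilon$, so $p_1\to0$ uniformly over safe rules. The cost $J\,EH$ is consequently at least $(2-o(1))J$. □
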